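# Error Bounds for the Particle PHD Filter with Sharp Dependence on the Number of Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**— The particle Probability Hypothesis Density (PHD) filter is normally run with a fixed number $\rho$ of particles per expected target. Its convergence theory, however, fixes the scene and lets the number of particles grow. This article proves a Bernstein inequality for the filter whose constants involve neither the number of targets nor the number of measurements. It assumes bounded importance weights, resampling by independent draws, positive clutter intensity, and a bound on the sum of the likelihood ratios at each state. At a fixed time, the error over a region of PHD mass $N\ge1$ is $O(\sqrt{N/\rho}+N/\rho)$, and both terms are attained. For random observations, the bound on the likelihood ratios is relaxed to a moment condition. When births dominate the transition kernel and particles are drawn from the updated intensity, a relative error bound is obtained that is also independent of the sensor and the observations. The number of particles per target that this version needs at time $k$ has worst-case order exactly $4^k$.

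**Index Terms**— Multi-target Tracking, PHD Filter, Particle Filter, Sequential Monte Carlo, Concentration Inequalities.

## I. INTRODUCTION

A multi-target filter estimates how many objects are present, and where they are, from measurements corrupted by noise, missed detections and clutter. The cost of the optimal Bayes solution rises very quickly with the number of objects. Mahler's Probability Hypothesis Density (PHD) filter [9] avoids this by propagating an intensity on the single-target state space. Its appeal is therefore greatest in scenes with many targets.

Vo, Singh and Doucet [12] gave a general sequential Monte Carlo (SMC) implementation of the PHD filter. They recommended a fixed number $\rho$ of particles per expected target and used this rule in their simulations. Their convergence theorem [12, Proposition 3] treats a different situation. The observations are fixed, the model satisfies Feller and continuity conditions, and the mean error is shown to vanish as a constant number of particles tends to infinity.

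That theorem has been strengthened several times. Clark and Bell [5] bounded the mean square error. Johansen, Singh, Doucet and Vo [8] proved $L^p$ bounds, almost sure convergence and a central limit theorem. Whiteley, Singh and Godsill [13] developed an auxiliary particle version. Caron, Del Moral, Doucet and Pace [2] analysed the recursion without observations. The closest earlier work is that of Caron, Del Moral, Pace and Vo [3]. They obtained $L^p$ and Gaussian tail bounds, which are uniform in time when clutter is weak and the detection probability and birth rate are high. Bernstein inequalities for general mean field particle models are due to Del Moral and Rio [7].

The constants in these results are built from global quantities, such as the total mass, the number of measurements in a scan, or regularity constants of the normalised flow. To my knowledge, none has been shown to stay bounded as the scene grows with $\rho$ fixed. This does not follow from a law of large numbers. The update contains one random denominator per measurement, and each may be estimated from only $O(\rho)$ particles. In a large scene, some of these estimates will be poor.

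This article determines how the error depends on the number of targets.

- Suppose that the weights are bounded, resampling uses independent draws, the clutter intensity is positive, and the likelihood ratios at each state have a bounded sum. Then the algorithm of [12] satisfies a Bernstein inequality whose constants do not depend on the size of the scene (Proposition 1). No continuity or mixing is needed.
- Under these assumptions, at a fixed time and with about $N$ targets, $O(N)$ particles give a prescribed relative accuracy. With $O(N\log N)$ particles the estimate is accurate in $N$ regions of unit mass simultaneously. With $O(N^2)$ particles the total mass has a prescribed absolute accuracy. All three orders are necessary for this algorithm in the worst case (Proposition 4).
- For random observations satisfying a local moment condition, a fixed $\rho$ still gives a prescribed mean error per target (Proposition 2).
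- If births dominate the transition kernel and particles are drawn after the update, the relative error has a bound that holds for every sensor and every observation record (Proposition 3). Its order is sharp (Proposition 6).

The constants grow exponentially with time, which is unavoidable under these assumptions (Propositions 5 and 6). The results therefore complement the time-uniform theorem of [3] and do not contain it.

Several known ideas enter the proofs. Telescoping the error along the exact recursion is standard [3], [6]. Controlling the increments of a function by its own value is the self-bounding method [1]. Interpolation with one variable left out follows the smart path method [11], and expansions between a measure and its empirical version are used for weak error estimates in [4]. Rebeschini and van Handel [10] obtained size-independent local errors for a different algorithm, the block particle filter. The contribution here is a self-bounding property of the iterated PHD map that survives the removal of a particle, together with the inequalities that follow from it.

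Section II specifies the filter. Section III states the upper bounds, and Section IV gives examples that establish the lower bounds. Section V concludes. The upper bounds are proved in Appendices A, B and C.

## II. THE PARTICLE PHD FILTER

This section fixes notation. Subsection II-A recalls the PHD recursion, and subsection II-B describes its particle implementation.

### A. The PHD Recursion

The single-target state space $E$ is any measurable space. For a finite, possibly complex, measure $\nu$, write $\nu(f)=\int f\,d\nu$. Its variation measure is $|\nu|$, and $\|\nu\|=|\nu|(E)$. The $L^p$ norm of a random variable is written $\|\cdot\|_p$.

Let $\gamma_j$ be the finite birth intensity measure at time $j$. Let $\phi_j(\xi,dx)$ be the non-negative kernel describing survival, motion and spawning, and put $\phi_j\alpha=\int\alpha(d\xi)\phi_j(\xi,\cdot)$. Let $Z_j$ be the finite set of measurements and $\kappa_j$ the clutter intensity. With detection probability $P_{D,j}$ and likelihood $g_j$, set $\upsilon_j=1-P_{D,j}$ and $\psi_{j,z}=P_{D,j}\,g_j(z|\cdot)$. Each $\psi_{j,z}$ is assumed to be a bounded measurable function.

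The prediction and update operators are

$$
\Phi_j\alpha=\gamma_j+\phi_j\alpha,\qquad
\Psi_j\pi=\Big[\upsilon_j+\sum_{z\in Z_j}\frac{\psi_{j,z}}{\kappa_j(z)+\pi(\psi_{j,z})}\Big]\pi. \tag{1}
$$

Starting from a finite measure $D_0$, the PHD filter is given by $\pi_j=\Phi_jD_{j-1}$ and $D_j=\Psi_j\pi_j$. The mass $D_j(S)$ is the filter's expected number of targets in $S$.

When $\kappa_j>0$ on $Z_j$, introduce the likelihood ratios $\ell_{j,z}=\psi_{j,z}/\kappa_j(z)$ and write

$$
\Psi_j\pi=\Big[\upsilon_j+\sum_{z\in Z_j}\frac{\ell_{j,z}}{1+\pi(\ell_{j,z})}\Big]\pi,\qquad
H_j(x)=\upsilon_j(x)+\sum_{z\in Z_j}\ell_{j,z}(x). \tag{2}
$$

The function $H_j$ is local: a measurement contributes to $H_j(x)$ only to the extent that a target at $x$ could have produced it.

### B. Algorithm

Call a random measure $\eta$ a *$\tau$-sample of $\mu$* if $\mathbf E\eta=\mu$ and $\eta$ is a finite sum of independent random point masses, each with weight in $[0,\tau]$. The point masses need not be identically distributed.

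---

**Particle PHD filter** [12]

Let $\hat\alpha_0$ be a $(1/\rho)$-sample of $D_0$. At time $j\ge1$:

Step 1: *Prediction*

- Move each particle $\xi$ of $\hat\alpha_{j-1}$ independently to $x\sim q_j(\xi,\cdot)$. Multiply its weight by $\frac{d\phi_j(\xi,\cdot)}{dq_j(\xi,\cdot)}(x)$.
- Add $J_j$ independent particles $x\sim p_j$, with weights $J_j^{-1}\frac{d\gamma_j}{dp_j}(x)$. Call the resulting measure $\hat\pi_j$.

Step 2: *Update*

- Compute $\Psi_j\hat\pi_j$ and its mass $\hat N_j$.

Step 3: *Resampling*

- Draw $L_j$ particles of weight $\hat N_j/L_j$, forming a measure $\hat\alpha_j$ with conditional mean $\Psi_j\hat\pi_j$.

---

The proposals $q_j$ and $p_j$ may depend on the observations, and $L_j$ may depend on everything computed before Step 3. The following conditions refer to times $1\le j\le k$.

**(A1)** The particle numbers satisfy $J_j\ge\rho\|\gamma_j\|$ and $L_j\ge\rho\hat N_j$. The resampling draws are conditionally independent, as in multinomial, stratified and residual resampling.

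**(A2)** For some $W\ge1$, $\phi_j(\xi,\cdot)\le Wq_j(\xi,\cdot)$ for all $\xi$, and $\gamma_j\le W\|\gamma_j\|p_j$.

**(A3)** The clutter intensity is positive on $Z_j$, and $H_j(x)\le H$ for all $x$, where $H\ge2$.

Under (A1) and (A2), $\phi_j(\xi,E)\le W$. Moreover, conditionally on the preceding steps, $\hat\pi_j$ is a $(W/\rho)$-sample of $\Phi_j\hat\alpha_{j-1}$, and $\hat\alpha_j$ is a $(1/\rho)$-sample of $\Psi_j\hat\pi_j$.

## III. CONVERGENCE FOR ANY NUMBER OF TARGETS

The main result, for a fixed observation record, is stated in subsection III-A. Random observations are treated in subsection III-B. Subsection III-C removes the dependence on the sensor for a fully adapted filter.

### A. Fixed Observations

**Proposition 1.** *Assume (A1)–(A3), and suppose that*

$$
\varepsilon_k:=\frac{10^4\,W(2HW)^k}{\rho}\le\frac12 .
$$

*Let $f:E\to[0,1]$ be measurable, $N=D_k(f)$ and $X=\hat\alpha_k(f)-D_k(f)$. Then*

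$$
\mathbf E\,e^{\lambda X}\le\exp\big\{\varepsilon_kN(|\lambda|+\lambda^2)\big\}\qquad\text{for }|\lambda|\le\frac1{2\varepsilon_k}. \tag{3}
$$

*Consequently, for all $t>0$,*

$$
|\mathbf EX|\le\varepsilon_kN,\qquad \|X\|_2\le3\sqrt{\varepsilon_kN}+\varepsilon_kN+4\varepsilon_k, \tag{4}
$$

$$
\mathbf P\big(|X|>\varepsilon_kN+2\sqrt{\varepsilon_kNt}+2\varepsilon_kt\big)\le2e^{-t}. \tag{5}
$$

Appendix A contains the proof. The numerical constant has not been optimised.

Apart from $k$, $H$, $W$ and $\rho$, the bounds involve only the mass of the region being examined. Fix $k$, $H$, $W$, an accuracy and a confidence level. Then:

1. By (4), $\|X\|_2/N\le3\sqrt{\varepsilon_k}+5\varepsilon_k$ whenever $N\ge1$. A constant $\rho$ gives the required relative accuracy in a scene of any size.
2. By (5) and a union bound, $\rho=O(\log m)$ gives the required accuracy simultaneously in $m\ge2$ prescribed regions of mass at most one.
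3. By (4), $\rho=O(1+\|D_k\|)$ gives the required absolute accuracy for the total mass.

With $L_j=\lceil\rho\hat N_j\rceil$, the bias bound gives $\mathbf EL_j\le\frac32\rho\|D_j\|+1$. If the filtered and birth masses are $O(N)$, the three cases therefore use $O(N)$, $O(N\log m)$ and $O(N^2)$ particles on average.

*Remark:* The case of a constant number $L$ of particles, with $J_j$ proportional to $L$, is included. Indeed, $\hat N_j\le W(\hat N_{j-1}+\|\gamma_j\|)+|Z_j|$, so (A1) holds with $\rho$ proportional to $L$. Compared with [12, Proposition 3], the Feller, continuity and likelihood positivity conditions have been dropped. Two restrictions have been added, namely positive clutter intensity and independent resampling draws. In particular, systematic resampling is not covered.

### B. Random Observations

In a large random scene, measurements occasionally accumulate near one state, so $\sup_xH_j(x)$ can grow with the scene. For the mean error, a condition at each state separately is enough.

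**Proposition 2.** *Let the model be deterministic and $Z_1,\dots,Z_k$ random, with any joint law such that $\kappa_j>0$ on $Z_j$. Suppose that (A1) and (A2) hold for every realisation, with the same $W$, and that for some $h>0$*

$$
\mathbf E\exp\{H_j(x)/h\}\le e\qquad\text{for all }x\in E,\ j\le k. \tag{6}
$$

*Let $N_*=\max\{1,\|D_0\|+\sum_{j\le k}\|\gamma_j\|\}$. There are constants $C$ and $\rho_0$, depending only on $k,h,W$, such that for $\rho\ge\rho_0$ and every measurable $f:E\to[0,1]$,*

$$
\frac{\mathbf E|\hat\alpha_k(f)-D_k(f)|}{N_*}\le C\left(\sqrt{\frac{(\log\rho)^k}{\rho N_*}}+\frac{(\log\rho)^k}{\rho}\right).
$$

*The expectation is over both observations and particles.*

Appendix B contains the proof.

To illustrate (6), take the standard model with Poisson initial targets, births and clutter, and no spawning. Each $Z_j$ is then a Poisson process. Suppose that $\psi_{j,z}(x)$ and the intensity of target-generated measurements at $z$ are both at most $c\,\kappa_j(z)$. Since $\int\psi_{j,z}(x)\,dz\le1$, we have $\mathbf E\sum_z\ell_{j,z}(x)\le1+c$. Campbell's formula and the inequality $e^u-1\le2u$ on $[0,1]$ give (6) with $h=3+2c$, whatever the size of the surveillance region.

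### C. Fully Adapted Sampling

The constant $H$ appears because particles are placed before they are weighted by the measurements. Following the idea of the auxiliary implementation [13], one can instead sample from the updated intensity. Define the *fully adapted filter* by $\hat D_0=D_0$ and

$$
\hat\alpha_{j-1}\text{ is a conditional }(1/\rho)\text{-sample of }\hat D_{j-1},\qquad \hat D_j=\Psi_j\Phi_j\hat\alpha_{j-1}. \tag{7}
$$

Conditions (A1)–(A3) are replaced by the following one.

**(B)** For some $B>0$, $\phi_j(\xi,\cdot)\le B\gamma_j$ for all $\xi$ and all $j\le k$.

This holds, for example, on a bounded region where the birth density is bounded below and $\phi_j$ has a bounded density. Under (B), every predicted measure is equivalent to $\gamma_j$. The update is therefore defined exactly when $\kappa_j(z)+\gamma_j(\psi_{j,z})>0$ on $Z_j$, which is assumed. Zero clutter is allowed.

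**Proposition 3.** *Assume (B), and suppose that $\sigma:=2^k\sqrt{B/\rho}\le1$. For every sensor model, every observation record, and every measurable $f\ge0$ with $0<D_k(f)<\infty$, the filter (7) satisfies*

$$
\mathbf P\left(\Big|\log\frac{\hat D_k(f)}{D_k(f)}\Big|>6\sigma\sqrt t\right)\le2e^{-t},\qquad t\ge1 .
$$

Appendix C contains the proof. This relative error bound applies to regions of arbitrarily small or large mass and to arbitrarily precise sensors. It concerns the number of particles only. The cost of drawing from the mixture $\hat D_j$ does depend on the sensor.

## IV. EXAMPLES AND LOWER BOUNDS

Subsection IV-A shows that the dependence on the number of targets in Proposition 1 cannot be improved. Subsections IV-B and IV-C concern the dependence on time.

### A. A Scene with Many Cells

Let $E=\{1,\dots,n\}$ with $n\ge2$, and let $\rho$ be a positive integer. Take $D_0=0$, with no births or measurements before time $k\ge1$. At time $k$, let $\gamma_k$ be counting measure, $p_k$ uniform and $J_k=\rho n$. Take $P_D=1$, $\kappa_k=1$, $\psi_{k,z}=\mathbf 1_{\{z\}}$ and $Z_k=E$. Then (A2) and (A3) hold with $W=1$ and $H=2$, and $D_k$ gives mass $1/2$ to every state.

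**Proposition 4.** *In this example, with any resampling allowed by (A1):*

*(i) if $|S|\le n/2$ and $N=D_k(S)$, then $\|\hat\alpha_k(S)-N\|_2\ge\frac1{64}\big(\sqrt{N/\rho}+N/\rho\big)$;*

*(ii) $\|D_k\|-\mathbf E\|\hat\alpha_k\|\ge\|D_k\|/(12\rho)$;*

*(iii) with probability at least $1-4^\rho/n$, some state receives no weight.*

*Proof:* Put $s_z=\hat\pi_k(\{z\})$, so that $\rho s_z$ is binomial with parameters $\rho n$ and $1/n$. The updated mass at $z$ is

$$
\frac{s_z}{1+s_z}=\frac12+\frac{s_z-1}4-r_z,\qquad r_z=\frac{(s_z-1)^2}{4(1+s_z)} .
$$

The binomial moment formulas give

$$
v:=\mathbf E(s_z-1)^2=\frac{1-1/n}{\rho},\qquad \mathbf E(s_z-1)^3\le v,\qquad \mathbf E(s_z-1)^4\le\frac4{\rho^2}.
$$

By Cauchy–Schwarz, $v^2\le4\,\mathbf Er_z\cdot\mathbf E[(s_z-1)^2(1+s_z)]\le12v\,\mathbf Er_z$. Hence $\mathbf Er_z\ge1/(24\rho)$, which proves (ii). The fourth moment gives $\|r_z\|_2\le1/(2\rho)$.

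For (i), let $\mathcal E$ be the root mean square error on $S$ before resampling. By conditional Jensen, resampling cannot decrease it. Since $|S|=2N$, the bias gives $N/\rho\le12\mathcal E$. The linear terms sum to a variable with $L^2$ norm $\frac14\sqrt{|S|(1-|S|/n)/\rho}\ge\frac14\sqrt{N/\rho}$. Therefore $\frac14\sqrt{N/\rho}\le\mathcal E+N/\rho\le13\mathcal E$, and (i) follows.

For (iii), the number of states with $s_z=0$ has mean $n(1-1/n)^{\rho n}\ge n4^{-\rho}$. The events $\{s_z=0\}$ are pairwise negatively correlated, because $1-2/n\le(1-1/n)^2$. The variance of this number is thus at most its mean, and Chebyshev's inequality gives (iii). ∎

In this example, simultaneous local accuracy requires $\rho$ of order at least $\log n$, and an accurate total mass requires $\rho$ of order at least $n$.

### B. Static Targets

The familiar degeneracy of particle filters for static states shows that a factor $H^k$ is needed in Proposition 1.

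**Proposition 5.** *Let $H\ge2$ and $k\ge1$, and let $\rho$ be a positive multiple of $k+1$. There is an example satisfying (A1)–(A3), with $W=1$, in which $0<\|D_k\|$ and $\mathbf E\|\hat\alpha_k\|\le e\rho H^{-k}\|D_k\|$.*

*Proof:* Put $a=1/(k+1)$ and $b=H(1-a)\ge1$. On $E=[0,1]$, take no births, $\phi_j(\xi,\cdot)=q_j(\xi,\cdot)=\delta_\xi$, and $D_0$ uniform with mass $a$. Start from $\rho a$ independent uniform particles of weight $1/\rho$.

At time $j$ the sensor reports, with $P_D=1$, whether $x\le b^{-j}$. Each scan consists of one affirmative report, and $\kappa_j=1/H$. By induction, $D_j$ is uniform on $[0,b^{-j}]$ with mass $(Ha/b)/(1+Ha/b)=a$.

The particle mass at time $k$ is at most one. It vanishes unless an initial particle lies in $[0,b^{-k}]$, an event of probability at most $\rho ab^{-k}\le e\rho H^{-k}a$. ∎

Thus, for $W=1$, the worst-case value of $\rho$ needed for a relative bias of at most $1/2$ lies between constant multiples of $H^k$ and $(2H)^k$.

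### C. Error Doubling in the Fully Adapted Filter

**Proposition 6.** *Let $B>0$, $k\ge1$, $\rho\ge B$ and $\sigma=2^k\sqrt{B/\rho}$. Run (7) with multinomial samples of size $\lceil\rho\|\hat D_j\|\rceil$. There are a model satisfying (B), an observation record and a set $S$ such that*

$$
\mathbf P\left(\Big|\log\frac{\hat D_k(S)}{D_k(S)}\Big|\ge\frac\sigma7\right)\ge\frac16 .
$$

*Proof:* Let $E=\{1,2,3,4\}$ and $S=\{1\}$. Let $\gamma_j$ give mass $1/(2B)$ to each state, and put

$$
\phi_j(1,\cdot)=\tfrac12(\delta_1+\delta_3),\qquad\phi_j(2,\cdot)=\tfrac12(\delta_2+\delta_4),\qquad\phi_j(3,\cdot)=\phi_j(4,\cdot)=0 .
$$

Take $D_0=(\delta_1+\delta_2)/B$, $P_D=1$ and no clutter. For a large integer $m$, let each scan contain $m^2$ measurements with likelihood vector $(1/m,0,0,1)$ and $m^2$ with likelihood vector $(0,1/m,1,0)$. These likelihoods are realised by densities that are constant on two unit intervals, with the remaining probability on a third.

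Every predicted measure has the form $(u,v,u,v)$. With $R=u/v$, the updated masses at states 1 and 2 are

$$
\frac{mR}{1+R/m}\quad\text{and}\quad\frac{mR^{-1}}{1+R^{-1}/m}. \tag{8}
$$

By symmetry, the exact filter always has $R=1$.

Let $R_j$ be the ratio for the particle filter. Then $R_1=(2+V)/(2-V)$, where $V$ is the average of $L_0=\lceil2\rho/B\rceil\le3\rho/B$ independent symmetric signs. In particular, $R_1\in[1/3,3]$ does not depend on $m$, and $|\log R_1|\ge|V|$.

Now let $m\to\infty$. The conditional variance of a sampled mass is at most its mean divided by $\rho$. Sampling errors and births at states 1 and 2 are therefore negligible relative to (8). By induction, $R_j\to R_1^{2^{j-1}}$ in probability, and so

$$
\log\big(\hat D_k(S)/D_k(S)\big)\to2^{k-1}\log R_1\quad\text{in probability.}
$$

Since $\mathbf EV^2=1/L_0$ and $\mathbf EV^4\le3/L_0^2$, the Paley–Zygmund inequality gives $\mathbf P(|V|\ge1/(2\sqrt{L_0}))\ge3/16$. On this event the limit has modulus at least $\sigma/(4\sqrt3)>\sigma/7$. As $3/16>1/6$, any sufficiently large $m$ will do. ∎

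Together, Propositions 3 and 6 show that the worst-case number of particles per target for a small relative error $\theta$, at any fixed confidence above $5/6$, has order $4^kB/\theta^2$.

## V. CONCLUSION

Under (A1)–(A3) and over a fixed horizon, a constant number of particles per target gives the same relative accuracy guarantee in scenes of every size. This supports the allocation rule of [12] and also shows its limits. In the worst case, simultaneous accuracy across the scene costs a logarithmic factor, and an accurate total mass costs a further factor proportional to the number of targets. Under (B), full adaptation also removes the dependence on the sensor and the observations.

Three questions remain open here. The first is whether the gap between $H^k$ and $(2H)^k$ can be closed. The second is whether the logarithms in Proposition 2 are needed. The third is which stability conditions give bounds that are uniform in both time and scene size.

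## VI. APPENDIX A (PROOF OF PROPOSITION 1)

A *chain of length $n\ge0$* is a functional

$$
F(\alpha)=(\Psi_n\Phi_n\cdots\Psi_1\Phi_1\alpha)(f),\qquad0\le f\le1 .
$$

Here the $\Phi_l$ are any prediction operators with $\phi_l(\xi,E)\le W$, the identity included. The $\Psi_l$ are any updates of the form (2) with $H_l\le H$. Put $K=(HW)^n$.

By backward induction, $F(\alpha)$ is a rational function of finitely many integrals of bounded functions against $\alpha$. It is therefore defined for complex measures, and holomorphic in these integrals, wherever no denominator in (2) vanishes.

Lemma A.1 gives the deterministic properties of a chain. Lemma A.2 uses them to control one sampling step, and Lemma A.3 converts (3) into (4) and (5).

**Lemma A.1:** *For every finite positive measure $\alpha$ there is a function $M_\alpha:E\to[0,K]$ with the following properties.*

*(a) $\alpha(M_\alpha)\le2^nF(\alpha)$.*

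*(b) If $\nu$ is complex and $\|\nu\|\le1/(15K)$, then no denominator of $F(\alpha+\nu)$ vanishes, and*

$$
|F(\alpha+\nu)-F(\alpha)|\le\tfrac65|\nu|(M_\alpha).
$$

*(c) If $0\le\beta\le\alpha$ and $\|\beta\|\le1/(15K)$, then $M_{\alpha-\beta}\le2M_\alpha$.*

*(d) The derivative of $F$ at $\alpha$ is integration against a function bounded in modulus by $M_\alpha$. In particular, $F$ is $K$-Lipschitz on positive measures.*

*Proof:* In this proof, put $\alpha_0=\alpha$, $\pi_l=\Phi_l\alpha_{l-1}$, $\alpha_l=\Psi_l\pi_l$ and $m_{l,z}=1+\pi_l(\ell_{l,z})$. Define positive linear maps on measures by

$$
A_l\beta=\upsilon_l\beta+\sum_z\left[\frac{\ell_{l,z}\,\beta}{m_{l,z}}+\frac{\beta(\ell_{l,z})}{m_{l,z}^2}\,\ell_{l,z}\pi_l\right], \tag{9}
$$

and define $M_\alpha$ by $\beta(M_\alpha)=(A_n\phi_n\cdots A_1\phi_1\beta)(f)$.

For $\beta\ge0$, the term indexed by $z$ in (9) has mass $\beta(\ell_{l,z})(2m_{l,z}-1)/m_{l,z}^2\le\beta(\ell_{l,z})$. Thus $\|A_l\beta\|\le H\|\beta\|$, and $0\le M_\alpha\le K$.

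(a) We have $\phi_l\alpha_{l-1}\le\pi_l$. Since $\pi_l(\ell_{l,z})\le m_{l,z}$, we also have $A_l\pi_l\le2\alpha_l$. Iterating gives (a).

(b) Put $\theta_l=2^{l-n}/12$ and $P_l=\prod_{i=1}^{l}(1-\theta_i)^{-1}$. Since $\sum_l\theta_l\le1/6$, we have $P_l\le6/5$. Let $\nu_l$ be the difference after $l$ steps between the recursions started at $\alpha+\nu$ and at $\alpha$. We show by induction that

$$
|\nu_l|\le P_l\,A_l\phi_l\cdots A_1\phi_1|\nu|. \tag{10}
$$

This is trivial for $l=0$. Assume it for $l-1$, and put $\omega=\phi_l\nu_{l-1}$. Since $HW\ge2$,

$$
|\omega(\ell_{l,z})|\le\tfrac65(HW)^l\|\nu\|\le\tfrac2{25}(HW)^{l-n}\le\theta_l. \tag{11}
$$

As $m_{l,z}\ge1$, the new denominators do not vanish. With indices suppressed,

$$
\frac{\ell\,(\pi+\omega)}{m+\omega(\ell)}-\frac{\ell\,\pi}m
=\Big(1+\frac{\omega(\ell)}m\Big)^{-1}\Big[\frac{\ell\,\omega}m-\frac{\omega(\ell)}{m^2}\,\ell\,\pi\Big]. \tag{12}
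$$

Hence $|\nu_l|\le(1-\theta_l)^{-1}A_l|\omega|$, which proves (10). Taking $l=n$ gives (b).

(c) Use primes for the recursion started at $\alpha-\beta$. By (11) with $\nu=-\beta$, we have $m'_{l,z}\ge(1-\theta_l)m_{l,z}$. Starting from $\alpha'_0\le\alpha_0$, induction gives $\pi'_l\le P_{l-1}\pi_l$ and $\alpha'_l\le P_l\alpha_l$. By (9), $A'_l\le(1-\theta_l)^{-2}P_{l-1}A_l$ on positive measures. The product of these factors is

$$
\prod_{l=1}^n(1-\theta_l)^{-(2+n-l)}\le\Big(1-\frac1{12}\sum_{i\ge0}(2+i)2^{-i}\Big)^{-1}=2 .
$$

(d) By (12), the derivative of $\Psi_l$ at $\pi_l$ is (9) with the sign of the last term reversed. The chain rule gives the first claim, and integration along a segment gives the second. ∎

**Lemma A.2:** *Let $F$ be a chain of length $n$, and let $\eta$ be a $\tau$-sample of $\mu$. Put $b=800\,\tau(2HW)^n$. Let $a>0$ satisfy $b(1+a)\le1$, and put $d=ba(1+a)$. If $\lambda$ and $\lambda+d$ lie in $[-a,a]$, then*

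$$
\mathbf E\,e^{\lambda F(\eta)}\le e^{(\lambda+d)F(\mu)} .
$$

*Proof:* Write $\eta=\sum_i\eta_i$ as a sum of independent point masses, with means $\mu_i$. For $0\le t\le1$, put

$$
\zeta_t=(1-t)\mu+t\eta,\qquad\Lambda(t,\lambda)=\mathbf E\,e^{\lambda F(\zeta_t)} .
$$

The measures $\zeta_t$ are positive and have bounded mass. Hence $\Lambda$ is continuously differentiable, and we may differentiate under the expectation. We claim that

$$
\partial_t\Lambda\le b|\lambda|(1+|\lambda|)\,\partial_\lambda\Lambda\qquad\text{for }|\lambda|\le a. \tag{13}
$$

Fix $t$ and $\lambda$. Put $\Theta=e^{\lambda F}$ and $r=1/(15K(1+|\lambda|))$. For positive $\alpha$ and complex $\nu$ with $\|\nu\|\le r$, Lemma A.1(b) gives

$$
|\lambda|\,|F(\alpha+\nu)-F(\alpha)|\le0.08. \tag{14}
$$

Since $|e^w-1|\le|w|e^{|w|}$ and $\frac65e^{0.08}\le\frac43$, it also gives

$$
|\Theta(\alpha+\nu)-\Theta(\alpha)|\le\tfrac43|\lambda|\,\Theta(\alpha)\,|\nu|(M_\alpha). \tag{15}
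$$

Remove the $i$th particle by setting $\chi_i=\zeta_t-t\eta_i$. This measure is positive and independent of $\eta_i$. Define

$$
g_i(s,u)=\Theta\big(\chi_i+s\eta_i+u(\eta_i-\mu_i)\big).
$$

The chain rule gives $\partial_t\Lambda=\sum_i\mathbf E\,\partial_ug_i(t,0)$. By Lemma A.1(d), $\partial_ug_i(0,0)$ is the integral against $\eta_i-\mu_i$ of a bounded function determined by $\chi_i$. Its expectation is zero, so

$$
\partial_t\Lambda=\sum_i\mathbf E\big[\partial_ug_i(t,0)-\partial_ug_i(0,0)\big]. \tag{16}
$$

Put $R=r/(3\tau)$. The condition $b(1+a)\le1$ implies $R\ge1$. For complex $s,u$ with $|s|,|u|\le R$, the perturbation of $\chi_i$ has variation measure at most $R(2\eta_i+\mu_i)$, and hence norm at most $r$. Thus $g_i$ is holomorphic on this polydisc, and (15) gives

$$
|g_i(s,u)-g_i(0,0)|\le RU_i,\qquad U_i=\tfrac43|\lambda|\,\Theta(\chi_i)\,(2\eta_i+\mu_i)(M_{\chi_i}).
$$

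Cauchy's estimate in $u$ yields $|\partial_ug_i(s,0)|\le U_i$ for $|s|\le R$. The Schwarz lemma in $s$ then yields

$$
|\partial_ug_i(t,0)-\partial_ug_i(0,0)|\le2tU_i/R. \tag{17}
$$

By independence, $\mu_i$ can be replaced by $\eta_i$ in $\mathbf EU_i$. We then restore the removed particle. By (14), $\Theta(\chi_i)\le e^{0.08}\Theta(\zeta_t)$, and by Lemma A.1(c), $M_{\chi_i}\le2M_{\zeta_t}$. Therefore

$$
\mathbf EU_i=4|\lambda|\,\mathbf E\big[\Theta(\chi_i)\,\eta_i(M_{\chi_i})\big]\le8.7\,|\lambda|\,\mathbf E\big[\Theta(\zeta_t)\,\eta_i(M_{\zeta_t})\big].
$$

By Lemma A.1(a), $\sum_it\,\eta_i(M_{\zeta_t})\le\zeta_t(M_{\zeta_t})\le2^nF(\zeta_t)$. This is the step that eliminates the number of particles, and with it the size of the scene. Combining it with (16) and (17),

$$
\partial_t\Lambda\le90\tau K(1+|\lambda|)\cdot8.7\,|\lambda|\,2^n\,\mathbf E\big[F(\zeta_t)\Theta(\zeta_t)\big].
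$$

The last expectation is $\partial_\lambda\Lambda$, and $90\cdot8.7\le800$. This proves (13).

Since $\partial_\lambda\Lambda\ge0$, (13) shows that $t\mapsto\Lambda(t,\lambda+(1-t)d)$ is non-increasing. Comparing $t=1$ with $t=0$ proves the lemma. ∎

**Lemma A.3:** *Any random variable $X$ satisfying (3), for given $N\ge0$ and $\varepsilon_k>0$, satisfies (4) and (5).*

*Proof:* Write $\varepsilon=\varepsilon_k$. Jensen's inequality, with $\lambda\to0$ from either side, gives the bias bound. For $0<\lambda\le1/(2\varepsilon)$, Markov's inequality gives

$$
\mathbf P(\pm X>\varepsilon N+\varepsilon N\lambda+t/\lambda)\le e^{-t}.
$$

Taking $\lambda=\min\{\sqrt{t/(\varepsilon N)},1/(2\varepsilon)\}$ proves (5).

It follows that $|X|$ is stochastically dominated by $\varepsilon N+2\sqrt{\varepsilon NT}+2\varepsilon T$, where $T-\log2$ is a standard exponential variable. Since $\mathbf ET\le\|T\|_2\le2$, the $L^2$ bound follows. ∎

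*Proof of Proposition 1:* Number the sampling steps $s=0,\dots,2k$. Their outputs $\eta^{(s)}$ and conditional means $\mu^{(s)}$ are $\eta^{(0)}=\hat\alpha_0$, $\mu^{(0)}=D_0$ and, for $1\le j\le k$,

$$
\eta^{(2j-1)}=\hat\pi_j,\quad\mu^{(2j-1)}=\Phi_j\hat\alpha_{j-1},\qquad
\eta^{(2j)}=\hat\alpha_j,\quad\mu^{(2j)}=\Psi_j\hat\pi_j .
$$

Each output is conditionally a $(W/\rho)$-sample. Define

$$
F_j(\alpha)=(\Psi_k\Phi_k\cdots\Psi_{j+1}\Phi_{j+1}\alpha)(f),\qquad G_{2j}=F_j,\qquad G_{2j-1}=F_j\circ\Psi_j .
$$

Then

$$
G_s(\mu^{(s)})=G_{s-1}(\eta^{(s-1)}),\qquad G_0(\mu^{(0)})=N,\qquad G_{2k}(\eta^{(2k)})=\hat\alpha_k(f).
$$

The $G_s$ are chains, and each length $0,\dots,k$ occurs at most twice. Since $2HW\ge4$, the constants $b_s$ of Lemma A.2 satisfy

$$
\sum_sb_s\le\frac{1600W}\rho\cdot\frac43(2HW)^k\le\frac{\varepsilon_k}4 .
$$

Let $0<|\lambda|\le1/(2\varepsilon_k)$, so that $\varepsilon_k(1+|\lambda|)\le1$, and take $a=2|\lambda|$. Then $b_s(1+a)\le1$, and the numbers $d_s=b_sa(1+a)$ satisfy

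$$
\sum_sd_s\le\varepsilon_k|\lambda|(1+|\lambda|)\le|\lambda|. \tag{18}
$$

Apply Lemma A.2 conditionally for $s=2k,2k-1,\dots,0$. By (18), all the exponents remain in $[-a,a]$. The result is

$$
\mathbf E\,e^{\lambda\hat\alpha_k(f)}\le\exp\Big\{\Big(\lambda+\sum_sd_s\Big)N\Big\}.
$$

With (18), this gives (3). Lemma A.3 completes the proof. ∎

## VII. APPENDIX B (PROOF OF PROPOSITION 2)

The argument compares both filters with a recursion whose likelihood ratios are truncated. The algorithm itself is unchanged. Below, $C$ denotes constants depending only on $k,h,W$.

Put $H=2h\log\rho$, and choose $\rho_0$ so that $H\ge2$ and $\varepsilon_k\le1/2$ for $\rho\ge\rho_0$. Note that $\varepsilon_k\le C(\log\rho)^k/\rho$. Let $\Psi_j^\circ$ be the update (2) with ratios $\ell^\circ_{j,z}=\ell_{j,z}\mathbf 1_{\{H_j\le H\}}$. Define $F_j^\circ$ and $G_s^\circ$ as in Appendix A, using these updates. For every observation record they are chains with constant $H$.

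For a positive measure $\pi$, with $m=1+\pi(\ell)$ and $m^\circ=1+\pi(\ell^\circ)$,

$$
\Big\|\frac{\ell\pi}m-\frac{\ell^\circ\pi}{m^\circ}\Big\|\le\frac{\pi(\ell-\ell^\circ)}m+\frac{\pi(\ell^\circ)(m-m^\circ)}{mm^\circ}\le2\pi(\ell-\ell^\circ).
$$

Summing over measurements and using Lemma A.1(d), the quantity $T_j(\pi)=F_j^\circ(\Psi_j\pi)-F_j^\circ(\Psi_j^\circ\pi)$ satisfies

$$
|T_j(\pi)|\le2(HW)^k\,\pi\big(H_j\mathbf 1_{\{H_j>H\}}\big). \tag{19}
$$

Put $X_s=G_s^\circ(\eta^{(s)})-G_s^\circ(\mu^{(s)})$. Telescoping both $\hat\alpha_k(f)$ and $D_k(f)$ back to $F_0^\circ(D_0)$ gives

$$
\hat\alpha_k(f)-D_k(f)=\sum_{s=0}^{2k}X_s+\sum_{j=1}^k\big[T_j(\hat\pi_j)-T_j(\pi_j)\big]. \tag{20}
$$

Condition on the observations and on the steps before $s$. By Lemma A.2 and (18), $X_s$ satisfies (3) with $N=G_s^\circ(\mu^{(s)})$. Lemma A.3 and Jensen's inequality give

$$
\mathbf E|X_s|\le3\sqrt{\varepsilon_kn_s}+\varepsilon_kn_s+4\varepsilon_k,\qquad n_s=\mathbf E\,G_s^\circ(\mu^{(s)}). \tag{21}
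$$

It remains to bound $n_s$ and the expectation of (19). Define

$$
\bar\pi_1=\Phi_1D_0,\qquad\bar\pi_{j+1}=\Phi_{j+1}(H_j\bar\pi_j).
$$

Both $\Psi_j\pi$ and $\Psi_j^\circ\pi$ are at most $H_j\pi$, and sampling is conditionally unbiased. By induction,

$$
\pi_j\le\bar\pi_j,\qquad\mathbf E[\hat\pi_j\,|\,Z_{1:k}]\le\bar\pi_j,\qquad\mathbf E[G_s^\circ(\mu^{(s)})\,|\,Z_{1:k}]\le\bar\pi_k(H_k).
$$

Expanding the recursion, $\bar\pi_j(H_j)$ is a sum over $i\le j$ of integrals of $H_i(x_i)\cdots H_j(x_j)$ over paths $(x_i,\dots,x_j)$. The path measures are deterministic, with combined mass at most $W^kN_*$.

By (6) and Hölder's inequality, each such product has $L^2$ norm at most $C$, uniformly in the path. Also, $\mathbf P(H_j(x)>H)\le e^{1-H/h}=e/\rho^2$. Tonelli's theorem and Cauchy–Schwarz therefore give

$$
n_s\le CN_*,\qquad\mathbf E\,\bar\pi_j\big(H_j\mathbf 1_{\{H_j>H\}}\big)\le CN_*/\rho .
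$$

Substituting these bounds into (19)–(21), and using $N_*\ge1$, proves the proposition. ∎

## VIII. APPENDIX C (PROOF OF PROPOSITION 3)

The proof propagates positive and negative moments of ratios. The following lemma handles the sampling step.

**Lemma C.1:** *Let $Y$ be a finite sum of independent variables with values in $[0,\tau]$, and let $y=\mathbf EY$. For $p\ge1$ and either sign,*

$$
\log\Big\|\Big(\frac{1+Y}{1+y}\Big)^{\pm1}\Big\|_p\le2\sqrt\tau+\frac{p\tau}4 .
$$

*Proof:* Assume $y>0$, the other case being trivial. The Chernoff bound states that $\mathbf P(Y\ge x)$ for $x\ge y$, and $\mathbf P(Y\le x)$ for $0\le x\le y$, are at most $\exp\{-(x\log(x/y)-x+y)/\tau\}$. Since $\log(x/y)\ge2(1-\sqrt{y/x})$, this is at most $\exp\{-(\sqrt x-\sqrt y)^2/\tau\}$.

The function $u\mapsto\log(1+u^2)$ is increasing and 1-Lipschitz on $[0,\infty)$. Hence $V=\pm\log\frac{1+Y}{1+y}$ satisfies $\mathbf P(V>u)\le e^{-u^2/\tau}$ for $u\ge0$. Therefore

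$$
\mathbf Ee^{pV}\le1+\int_0^\infty pe^{pu-u^2/\tau}du\le1+2p\sqrt\tau\,e^{p^2\tau/4}\le e^{2p\sqrt\tau+p^2\tau/4}.\qquad∎
$$

*Proof of Proposition 3:* For a random measure $\hat\nu$ and a deterministic measure $\nu$, call

$$
R=\frac{a+\hat\nu(g)}{a+\nu(g)}
$$

an *admissible ratio* if $a\ge0$ and $g\ge0$ are deterministic and $0<a+\nu(g)<\infty$. Let $\Delta_p(\hat\nu,\nu)$ be the supremum of $\log\|R^{\pm1}\|_p$ over all admissible ratios and both signs. Put $\tau=B/\rho$ and, in this appendix, $\hat\pi_j=\Phi_j\hat\alpha_{j-1}$.

*Prediction.* Take an admissible ratio for $(\hat\pi_j,\pi_j)$. Put $c=a+\gamma_j(g)$ and $\tilde g(\xi)=\int\phi_j(\xi,dx)g(x)$. By (B), $\tilde g\le Bc$ and $0<c<\infty$. The ratio equals

$$
\frac{c+\hat\alpha_{j-1}(\tilde g)}{c+\hat D_{j-1}(\tilde g)}\cdot\frac{c+\hat D_{j-1}(\tilde g)}{c+D_{j-1}(\tilde g)} .
$$

Conditionally on the past, Lemma C.1 applies to the first factor with $Y=\hat\alpha_{j-1}(\tilde g)/c$. The second factor is determined by the past and is admissible for $(\hat D_{j-1},D_{j-1})$. Thus

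$$
\Delta_p(\hat\pi_j,\pi_j)\le\Delta_p(\hat D_{j-1},D_{j-1})+2\sqrt\tau+p\tau/4. \tag{22}
$$

*Update.* Write

$$
a+D_j(g)=\big[a+\pi_j(\upsilon_jg)\big]+\sum_{z\in Z_j}\frac{\pi_j(\psi_{j,z}g)}{\kappa_j(z)+\pi_j(\psi_{j,z})},
$$

and expand $a+\hat D_j(g)$ in the same way. The same terms vanish in both expansions, because $\pi_j$ and $\hat\pi_j$ are equivalent to $\gamma_j$.

An admissible ratio for $(\hat D_j,D_j)$ is therefore a convex combination, with deterministic coefficients, of quotients $R/R'$ of admissible ratios for $(\hat\pi_j,\pi_j)$. For the first term, $R'=1$. By convexity, the reciprocal is at most the same combination of the quotients $R'/R$. The Minkowski and Cauchy–Schwarz inequalities give

$$
\Delta_p(\hat D_j,D_j)\le2\Delta_{2p}(\hat\pi_j,\pi_j). \tag{23}
$$

*Iteration.* By (22) and (23),

$$
\Delta_p(\hat D_j,D_j)\le2\Delta_{2p}(\hat D_{j-1},D_{j-1})+4\sqrt\tau+p\tau .
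$$

Since $\hat D_0=D_0$, induction gives, for every $p\ge1$,

$$
\Delta_p(\hat D_k,D_k)\le4(2^k-1)\sqrt\tau+\frac{4^k-1}3\,p\tau\le4\sigma+\frac{p\sigma^2}3 .
$$

By Markov's inequality, each of $\pm\log(\hat D_k(f)/D_k(f))$ exceeds $4\sigma+p\sigma^2/3+t/p$ with probability at most $e^{-t}$. For $t\ge1$, take $p=\sqrt t/\sigma\ge1$. The threshold is then at most $6\sigma\sqrt t$. ∎
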